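\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{{\bf W}}
\newcommand{\T}{{\bf T}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tw}{\operatorname{tw}}
\begin{document}

\title{The Critical Width for Distributed Gradient Descent in the Interpolation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mitra observed that when a model can fit every training label, a finite elastic penalty between neighboring compute nodes is enough for exact consensus, on any connected graph. His analysis linearizes the model at an interpolating minimum. It leaves open whether a nonlinear model trained in this way ever gets near such a minimum. We answer this question for two-layer networks with quadratic activation, $d$ inputs and $p$ hidden units. On a single machine, width $p\ge d$ is known to remove all bad local minima. We show that distributed training can require far more width, and we determine how much.

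On every connected graph $G$ of bounded degree, and for $d$ at least polylogarithmic in the number $n$ of nodes, the critical width is $d\,\omega(G)$ up to polylogarithmic factors. Here $\omega(G)$ is the cost of recursively partitioning $G$ when cut sizes are added in quadrature. Above the critical width, distributed gradient descent with arbitrarily weak noise reaches consensus and interpolation to any accuracy, from every start and for every penalty. Below it there are data labelled by a single neuron on which the same algorithm, started at zero, fails for all time with probability tending to one. For $d$ above a constant, the critical width is $\Theta(d)$ on rings and bounded-degree trees, and $\Theta(d\sqrt n)$ on square grids and expanders.
\end{abstract}

\begin{IEEEkeywords}
Interpolating limit; Distributed Gradient Descent; Overparametrization; Loss landscape; Graph decomposition.
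\end{IEEEkeywords}

\section{Introduction}

Gradient methods are especially effective when one parameter vector fits all the samples \cite{ma}. Mitra \cite{mitra} drew a consequence for distributed learning. Give each node of a communication graph its own copy of the parameters, and join neighboring copies by springs. An interpolating model then minimizes every local loss and every spring energy at once, so the springs need not be stiff. He proved linear convergence of the linearized iteration on any connected graph, and he asked how the graph should be designed.

{\it Role of the graph:} In the linearized problem the graph affects only the speed. The models that motivate the problem are nonconvex, and for them the springs may hold the nodes in lasting disagreement. Added width is the usual remedy for nonconvexity. We ask how much of it a given graph requires. We work with quadratic networks, whose centralized landscape is fully understood, so that any new obstruction is due to distribution alone.

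{\it Algorithm studied in this paper:} Let $G$ be a connected graph on a set $V$ of $n\ge2$ nodes, with maximum degree $\Delta$. A network of width $p$ has weights $W\in\R^{d\times p}$ and output $|W^Tx|^2$. Node $i$ holds finitely many samples $(x,y)$, with loss $l_i(W)=\sum(|W^Tx|^2-y)^2$. For $\W=(W_1,\dots,W_n)$ the penalized loss is
\begin{equation}\label{loss}
L(\W)=\sum_i l_i(W_i)+\mu\,Q(\W),\qquad Q(\W)=\sum_{<i,j>}|W_i-W_j|^2 .
\end{equation}
Here $\mu>0$, the last sum runs over edges, and $|\cdot|$ is the Euclidean or Frobenius norm. We always assume that $p\ge d$, that some $W^*$ has $l_i(W^*)=0$ for all $i$, and that the pooled inputs span $\R^d$. The sublevel sets of $L$ are then compact, since a bound on $L$ bounds every $W_i-W_1$ and every $W_1^Tx$. The zeros of $L$ are exactly the states of consensus at an interpolating network. Distributed GD is the iteration
\begin{equation}\label{dgd}
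W_i^{t+1}=W_i^t-\eta\nabla l_i(W_i^t)-2\eta\mu\sum_{j\sim i}(W_i^t-W_j^t)+\Xi_i^t ,
\end{equation}
where all entries of the $\Xi_i^t$ are independent and uniform on $(-\sigma,\sigma)$. The case $\sigma=0$ is gradient descent on $L$, as in \cite{mitra}.

{\it Traps:} A {\it trap} is a nonempty compact set on which $L$ is constant and positive, such that $L$ is strictly larger at all other points of some neighborhood of the set. The {\it critical width} $p^*(G,d)$ is the least $p_0\ge d$ such that no data and no $\mu$ produce a trap at any width $p\ge p_0$.

{\it The graph parameter:} Let $\cut(B)$ be the number of edges leaving $B\subseteq V$. A {\it hierarchy} is obtained by splitting $V$ into two or more parts, and splitting the parts in turn until only single nodes remain. The sets that occur are its {\it clusters}. Define
\begin{equation}\label{omega}
\omega(G)=\min_{\rm hierarchies}\ \max_{{\rm clusters}\ A}\ \Bigl(\sum_{B\ {\rm child\ of}\ A}\cut(B)^2\Bigr)^{1/2}.
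\end{equation}
Splitting into single nodes at once gives $\omega\le\Delta\sqrt n$. Binary splits give $\omega=O(\Delta\tw(G))$, where $\tw$ is the treewidth, because some binary hierarchy has all its cuts of that size \cite{bienstock}. The parameter can be much smaller than both bounds. A chain of $b$-node expanders joined by single edges has $\omega=O(\sqrt b)$ and treewidth of order $b$, however long it is.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every $G$, $d$ and $\mu$.

(a) Let $p\ge(2\omega(G)+1)d$. For all data, $L$ has no trap. For every start $\W^0$ and every $\delta>0$, if $\eta$ and then $\sigma>0$ are small enough, almost surely $L(\W^t)\le\delta$ for all large $t$.

(b) Let
\[
d\le p\le\omega(G)\Bigl\lfloor\frac{d-1}{C\Delta^2\log^5n}\Bigr\rfloor .
\]
There are data with labels $y=(x\cdot w^*)^2$, and a number $\delta>0$, such that $L$ has a trap and, for $\W^0=0$ and every small enough $\eta$,
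\[
\lim_{\sigma\downarrow0}\ \Pr\bigl[L(\W^t)\ge\delta\ \text{for all } t\bigr]=1 .
\]
\end{theorem}

In (b) all nodes start in agreement and one neuron fits all the data. The same iteration on a single machine holding the pooled data succeeds (Section~\ref{central}). Together the two parts give $p^*=\tilde\Theta(d\,\omega(G))$ on every bounded-degree graph, once $d\ge2C\Delta^2\log^5n$. On standard graphs the logarithms can be removed.

\begin{corollary}\label{graphs}
Fix $\Delta$ and let $d>2\Delta(\Delta+1)$. Then $p^*=\Theta(d\tw(G))$ on planar graphs, and $p^*=\Theta(d\sqrt n)$ on graphs whose edge expansion is bounded below. For fixed $d$, a family of graphs has bounded critical width if and only if it has bounded treewidth.
\end{corollary}

The obstruction is also present with one sample per node, which is the setting of \cite{mitra}.

\begin{corollary}\label{one}
For every $p\ge3$ and $\mu>0$ there is a graph of maximum degree three, with one sample in $\R^3$ per node and labels given by one neuron, for which $L$ has a trap at width $p$.
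\end{corollary}

Theorem~\ref{noiseless} below complements these results with exact convergence for $\sigma=0$, at a width of the same order as $p^*$ on trees, rings and rectangular grids.

\section{Relation to previous work}

Distributed gradient methods of the form (\ref{dgd}) go back to \cite{nedic}. Linear rates for strongly convex losses under interpolation are given in \cite{koloskova}. For nonconvex losses, small steps (equivalently, stiff springs) bring the nodes near a second-order critical point of the centralized loss \cite{daneshmand}, and annealing gives global guarantees \cite{swenson}. The closest result with a fixed penalty is that of Zhu {\it et al} \cite{zhu}. They obtain exact consensus and global optimality for matrix factorization on every connected graph. Their proof uses a factor that is private to each node, which forces every critical point to be a consensus. In (\ref{loss}) all parameters are shared.

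{\it Relation to synchronization:} If every node is constrained by $W_iW_i^T=I$, then $Q$ is the energy of a Kuramoto network. Such networks can have stable twisted states \cite{markdahl}, but McRae and Boumal \cite{mcrae} proved that $p\ge d+2$ removes all bad second-order critical points on every connected graph. Theorem~\ref{main}(b) shows that no such graph-independent width exists once different nodes hold different data, even if the data are consistent.

{\it Relation to low-rank semidefinite programming:} Eq.(\ref{loss}) is a Burer--Monteiro factorization \cite{burer} of a convex problem. A semidefinite program with $m$ constraints has a solution of rank at most $\sqrt{2m}$ \cite{barvinok,pataki}. About this rank is sufficient for a benign landscape with generic costs \cite{bvb}, and it is necessary in general, even when the optimum has rank one \cite{ww}. A sparse program also has a solution of rank at most its treewidth plus one \cite{belk,laurent}. For unit diagonal constraints, Wu \cite{wu} recently showed that twice the rank-width of the cost matrix suffices to make non-flat second-order points optimal. Our upper bound combines the counting argument of \cite{barvinok,pataki,burer} with the folding argument of \cite{belk,laurent}. The main new content is that the combination is nearly optimal on each bounded-degree graph, that the obstruction can be realized with equal springs and interpolating data, and that the dynamics runs into it.

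{\it Other borrowed ideas:} Descent through unused neurons appears in \cite{venturi}. The intersecting connected sets of Section~\ref{below} are brambles. Brambles of order about $\sqrt{\tw}$ were built by random routing in \cite{grohe}, and with congestion two in \cite{hatzel}. To reach $\omega$ we use R\"acke's decomposition \cite{racke} and the second moment method for percolation on trees \cite{lyons}. We also use general-position vector representations \cite{lss}, positive semidefinite zero forcing \cite{barioli}, and the two-trajectory argument for leaving saddle points \cite{jin}.

\subsection{Centralized training and the role of noise}\label{central}

Write $l_i(W)=g_i(WW^T)$. Each $g_i$ is convex and nonnegative, and vanishes at $M^*=W^*W^{*T}$. We recall why the pooled loss $g=\sum g_i$ has no bad local minimum for $p\ge d$ \cite{burer,du}. At a local minimum $\nabla g\,W=0$. If $W$ has rank $d$ then $\nabla g=0$. Otherwise $W\xi=0$ for a unit vector $\xi$, and the perturbations $z\xi^T$ show that $\nabla g\succeq0$. In both cases $WW^T$ minimizes $g$ over positive semidefinite matrices. So the pooled loss has no trap.

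The next lemma shows that traps are the only obstacle to noisy gradient descent. It applies to both the pooled and the distributed loss. The argument is of a standard kind for small random perturbations \cite{ruelle}.

\begin{lemma}\label{noise}
Let $L$ be a nonnegative polynomial with compact sublevel sets and no trap. Then noisy gradient descent on $L$ has the convergence property in Theorem~\ref{main}(a).
\end{lemma}

\begin{IEEEproof}
A polynomial has finitely many critical values. Choose regular values $\delta'\in(0,\delta)$ and $e>\max(\delta,L(\W^0))$. Let $\Gamma(\W)=\W-\eta\nabla L(\W)$. For small $\eta$ we have $L\circ\Gamma\le L-\frac\eta2|\nabla L|^2$ on $K=\{L\le e\}$. For $a\in\{\delta',e\}$, the map $\Gamma$ therefore sends $\{L\le a\}$ to a compact subset of $\{L<a\}$. For small $\sigma$ the iteration cannot leave either sublevel set.

Fix $\W\in K$. Let $R$ be the closure of the set of points reachable from $\W$ by finite noise sequences, and let $S$ be the set of minimizers of $L$ on $R$. The set $R$ is compact and is closed under further noisy steps. Points of $S$ are therefore critical, hence fixed by $\Gamma$, and so $R$ contains a cube around each of them. Thus $S$ is a trap unless $L=0$ on $S$.

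It follows that some noise sequence leads from $\W$ into $\{L<\delta'\}$. The same holds for all nearby starts and nearby noise sequences. By compactness there are $t_0$ and $q>0$ such that, from any point of $K$, this set is entered within $t_0$ steps with probability at least $q$. Hence it is entered almost surely.
\end{IEEEproof}

\section{Distributed GD above the Critical Width}

{\it Proof outline:} We rotate clusters of nodes, at no cost in loss, until all nodes use one common subspace of hidden directions. The remaining directions are then free to receive an interpolating network.

\begin{lemma}\label{fold}
Let $r=\lfloor2d\omega\rfloor\le p$ and let $E\subseteq\R^p$ be a subspace of dimension $r$. Every $\W$ is joined to a configuration with all rows in $E$ by a continuous path on which $Q$ and every $W_iW_i^T$ are constant.
\end{lemma}

\begin{IEEEproof}
Fix a hierarchy attaining (\ref{omega}). For a cluster $A$, let $\partial A$ be the set of its nodes that have a neighbor outside $A$. Let $S_A$ be the span of the rows of the $W_i$ with $i\in\partial A$. Then $\dim S_A\le d\cut(A)\le d\omega$.

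We claim that if $S_A\subseteq E$, then a path of the required kind, moving only nodes of $A\setminus\partial A$, achieves $S_B\subseteq E$ for every child $B$ of $A$. The lemma follows by working down the hierarchy, since $\partial V=\emptyset$ and $\partial\{i\}=\{i\}$.

Put $S=\sum_BS_B$, which contains $S_A$, and suppose $\dim S>r$. Consider symmetric matrices $R$ supported on $S$. Require that the bilinear form $R$ vanish on $S_A\times S_A$ and on each $S_B\times S_B$. Require also that $\sum\tr(W_iRW_j^T)=0$, the sum being over edges between different children. These are at most
\[
d^2\cut(A)^2+d^2\sum_B\cut(B)^2+1\le2d^2\omega^2+1
\]
linear conditions. Since $\dim S>2d\omega$, the space of matrices has dimension greater than $2d^2\omega^2+d\omega$. So there is a nonzero solution. Multiply it by a scalar so that its smallest eigenvalue is $-1$.

Let $F_t=(I+tR)^{1/2}$ for $0\le t\le1$, acting on row vectors. On each $S_B$ this is a continuous path of isometric embeddings. By path lifting from the Stiefel manifold to the orthogonal group, there is a continuous path of orthogonal matrices $O_B(t)$, with $O_B(0)=I$, that agrees with $F_t$ on $S_B$. Choose $O_A(t)$ likewise for $S_A$. Set
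\[
W_i(t)=W_i\,O_B(t)\,O_A(t)^T\qquad(i\in B).
\]
Each $W_iW_i^T$ is unchanged, and so is each spring inside a child. The nodes of $\partial A$ do not move, so the springs leaving $A$ are unchanged. For an edge between children, $\langle W_i(t),W_j(t)\rangle=\tr(W_i(I+tR)W_j^T)$, and the sum of these terms is constant. Thus $Q$ is constant. At $t=1$ the dimension of $S$ has dropped.

Repeat this until $\dim S\le r$. Since $S_A\subseteq S\cap E$, some path of rotations fixing $S_A$ pointwise carries $S$ into $E$. Applying it to all nodes of $A$ proves the claim.
\end{IEEEproof}

{\it Proof of Theorem~\ref{main}(a):} By Lemma~\ref{fold} we can move at constant loss to a configuration with all rows in $E$. Since $\dim E^\perp\ge d$, there is $Z\in\R^{d\times p}$ with rows in $E^\perp$ and $ZZ^T=M^*$. Along $W_i(t)=\sqrt{1-t}\,W_i+\sqrt t\,Z$ the loss is
\[
\sum_ig_i\bigl((1-t)W_iW_i^T+tM^*\bigr)+(1-t)\mu Q(\W).
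\]
This is convex in $t$, nonnegative, and zero at $t=1$, so it is nonincreasing. Every point thus has a nonincreasing path to zero loss. No such path can leave a trap, so there is no trap, and Lemma~\ref{noise} applies. \hfill$\blacksquare$

{\it The noiseless iteration:} Flat local minima are not excluded by this argument, which is why it needs noise. On many graphs the noise can be dropped. Start with a set of marked nodes. Whenever a marked node has exactly one neighbor in some connected component of the unmarked nodes, mark that neighbor. The least size of an initial set from which all nodes get marked is the positive semidefinite zero forcing number $Z_+(G)$ \cite{barioli}. It is $1$ for a tree, $2$ for a ring, and at most $b$ for a $b\times b'$ grid.

\begin{theorem}\label{noiseless}
Let $p\ge dZ_+(G)+2$. Every critical point of $L$ with positive semidefinite Hessian has $L=0$. For each $e$ and all small enough $\eta$, iteration (\ref{dgd}) with $\sigma=0$ converges to a zero of $L$ from almost every start in $\{L\le e\}$.
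\end{theorem}

\begin{IEEEproof}
Let $\W$ be such a critical point, and take a smallest initial set. There are orthonormal $\xi,\zeta\in\R^p$ annihilated by $W_i$ at every initially marked node. We show that this property passes to each newly marked node.

Let $j$ be the only neighbor of a marked node $i$ in an unmarked component $A$. Put $\Omega=\xi\zeta^T-\zeta\xi^T$. Multiplying all weights in $A$ by $e^{t\Omega}$ leaves $L$ constant, because this rotation fixes the weights of all marked nodes. The Hessian form therefore vanishes at the velocity of this motion. The Hessian is semidefinite, so it annihilates the velocity. Block $i$ of this equation reads $-2\mu W_j\Omega=0$. Hence $W_j\xi=W_j\zeta=0$.

So $W_i\xi=0$ at all nodes. Let $\Lambda_i=\nabla g_i(W_iW_i^T)$. Adding $tz\xi^T$ to every $W_i$ leaves $Q$ unchanged and adds $t^2zz^T$ to every $W_iW_i^T$. Thus $\sum\Lambda_i\succeq0$. Stationarity under rescaling of $\W$ gives $\sum\langle\Lambda_i,W_iW_i^T\rangle=-\mu Q$. By convexity,
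\[
0=\sum_ig_i(M^*)\ge\sum_i l_i(W_i)+\sum_i\langle\Lambda_i,M^*-W_iW_i^T\rangle\ge L(\W).
\]
Finally, for small $\eta$ the iterates stay in the compact set $\{L\le e\}$. Bounded gradient descent sequences of an analytic function converge to critical points \cite{absil}. For almost every start the limit has no negative Hessian eigenvalue \cite{lee}.
\end{IEEEproof}

\section{Distributed GD below the Critical Width}\label{below}

{\it Problem setup:} A {\it wire system} of size $h$ and load $m$ is a list of $h$ connected sets of nodes, any two of which intersect, such that no node lies in more than $m$ of them. Theorem~\ref{main}(b) follows at once from two statements.

\begin{proposition}\label{wires}
Every $G$ has a wire system of size at least $\omega(G)$ and load $O(\Delta\log^5n)$.
\end{proposition}

\begin{proposition}\label{fail}
If $G$ has a wire system of size $h$ and load $m$, the conclusion of Theorem~\ref{main}(b) holds whenever $d\le p\le h\lfloor(d-1)/(2\Delta m)\rfloor$.
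\end{proposition}

{\it Proof outline:} We choose data so that each wire carries a unit vector of $\R^p$. The springs align the vectors along a wire, and the local losses make them orthogonal where wires meet. Then $p$ wires occupy all $p$ hidden directions. The labels are explained by one further input coordinate, but learning it requires a hidden direction that no wire is using.

\subsection{Finding the wires}

We use R\"acke's theorem \cite{racke} in the following form. Every $G$ has a hierarchy with this property: given a list of pairs of nodes, of which each cluster $B$ separates at most $\lambda\cut(B)$, unit flows can be sent between all the pairs simultaneously with total flow $O(\lambda\log^3n)$ on each edge. Fix this hierarchy. We prove Proposition~\ref{wires} in four steps.

{\it A weight on the nodes:} For a cluster $A$ with $|A|\ge2$, let $s(A)$ be the minimum of $\sum\cut(B)^2$ over partitions of $A$ into smaller clusters. Using minimizing partitions recursively from $V$ gives a hierarchy of cost at most $\max_A\sqrt{s(A)}$. Hence some $A$ has $s=s(A)\ge\omega^2$. Also $2\le s\le n^3$.

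In the tree of clusters below $A$, give the edge above $B$ capacity $\cut(B)^2$. The minimum cut between $A$ and the leaves is $s$. An integral maximum flow gives nonnegative integer node weights $\pi(i)$ with
\[
\pi(A)=s,\qquad \pi(B)\le\cut(B)^2\quad\text{for all clusters }B\subsetneq A .
\]

{\it A random set:} Declare $A$ alive. Each child $B$ of a live cluster $B'$ is alive with probability $\sqrt{\pi(B)/\pi(B')}$, independently. Let $X$ be the set of live single nodes. A cluster $B\subsetneq A$ is alive with probability $\sqrt{\pi(B)/s}\le\cut(B)/\sqrt s$.

Let $N=|X\cap X'|$ for an independent copy $X'$. Write $i\wedge j$ for the smallest cluster containing $i$ and $j$. Summing over nodes of positive weight,
\[
\mathbb EN=\sum_i\frac{\pi(i)}s=1,\qquad
\mathbb EN^2=\sum_i\frac{\pi(i)}s\sum_j\frac{\pi(j)}{\pi(i\wedge j)} .
\]
Let $1\le\pi_0\le\pi_1\le\dots\le s$ be the weights of the successive clusters from $\{i\}$ up to $A$. The inner sum equals $1+\sum_{k\ge1}(\pi_k-\pi_{k-1})/\pi_k\le1+\ln s$. By Cauchy--Schwarz, $\Pr[N>0]\ge1/(1+\ln s)$.

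{\it Making all pairs meet:} Put $h=\lceil\sqrt s\rceil$ and $K=\lceil(1+\ln s)\ln(8n^3)\rceil$. Let each of $Y_1,\dots,Y_h$ be a union of $K$ copies of $X$, all copies being independent. Two given sets are disjoint with probability at most $1/(8n^3)$, and there are at most $2n^3$ pairs. The number of sets that meet a cluster $B\subsetneq A$ is a sum of independent indicators with mean at most $2K\cut(B)$. By Chernoff's bound it exceeds $12K\cut(B)$ with probability at most $2^{-12K}$. There are fewer than $2n$ clusters. So we can fix sets that intersect pairwise and obey all these bounds.

{\it Connecting each set:} Order the nodes so that every cluster is an interval, and list the pairs of consecutive elements of each $Y_a$. A cluster separates at most two pairs from $Y_a$. It separates none if it misses $Y_a$ or contains $A$. R\"acke's theorem thus applies with $\lambda=24K=O(\log^2n)$.

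Draw one path for each pair from its unit flow, independently. By Chernoff's bound and a union bound over edges, some outcome has $O(\log^5n)$ paths on every edge. Let wire $a$ consist of $Y_a$ together with the nodes of its paths. A node lies in at most $12K\Delta$ of the sets $Y_a$ and on $O(\Delta\log^5n)$ paths. This proves Proposition~\ref{wires}. \hfill$\blacksquare$

\subsection{Occupying every hidden direction}

{\it Notation:} Let $k=d-1$. For positive semidefinite $k\times k$ matrices $M_1,\dots,M_n$ and $q\ge k$, define
\begin{equation}\label{energy}
\En_q=\min\{Q(\T):\ T_i\in\R^{k\times q},\ T_iT_i^T=M_i\ \text{for all } i\}.
\end{equation}
For $p\ge d$ we call the matrices {\it frustrated at width $p$} if $\En_p<\En_{p-1}$. In that case they are not all equal, since equal matrices give $\En_{p-1}=0$.

\begin{lemma}\label{frus}
Under the hypothesis of Proposition~\ref{fail} there are positive definite $M_i$ that are frustrated at width $p$.
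\end{lemma}

\begin{IEEEproof}
Repeat each wire $\lfloor k/(2\Delta m)\rfloor$ times and keep $p$ of the resulting wires, $B_1,\dots,B_p$. Their load $m'$ satisfies $2\nu\le k$, where $\nu=\Delta m'$. We choose vectors $\phi_{i,a}\in\R^k$ for $i\in B_a$, linearly independent at each node, such that
\begin{equation}\label{phi}
\phi_{i,a}\cdot\phi_{j,b}=\delta_{ab}\qquad\text{whenever } i\sim j .
\end{equation}
Choose them one at a time, keeping every $\nu$ or fewer of them independent. A new vector must satisfy at most $\nu$ independent linear equations. Their solutions form an affine space of dimension at least $\nu$. This space is not covered by the finitely many spans of at most $\nu-1$ earlier vectors, so the choice is possible.

Put $M_i=\sum_a\phi_{i,a}\phi_{i,a}^T$. By independence, $T_iT_i^T=M_i$ holds exactly when $T_i=\sum_a\phi_{i,a}v_{i,a}^T$ with the $v_{i,a}$ orthonormal at node $i$. By (\ref{phi}),
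\[
Q(\T)=Q_0+\sum_a\ \sum_{<i,j>\subseteq B_a}|v_{i,a}-v_{j,a}|^2 ,
\]
where $Q_0$ depends neither on $\T$ nor on the width. The double sum vanishes exactly when each wire carries a constant vector. Since any two wires meet, these $p$ vectors must be orthonormal. Hence $\En_p=Q_0<\En_{p-1}$.

For $q\ge k$ the feasible points of (\ref{energy}) are $T_i=M_i^{1/2}U_i$ with $U_iU_i^T=I$. So $\En_q$ is continuous in the $M_i$. Adding a small multiple of the identity to each $M_i$ preserves the strict inequality.
\end{IEEEproof}

\subsection{The data and the trap}

Let the $M_i$ be frustrated at width $p$. Let $z$ range over the vectors $e_a$ and $e_a+e_b$, $a<b$, of $\R^k$. The values $z^TMz$ determine a symmetric matrix $M$. For parameters $\beta,\epsilon>0$, and for each $z$, node $i$ receives the two samples
\begin{equation}\label{data}
x=(\mu\beta)^{1/4}\,(z,\pm\epsilon s),\qquad y=(\mu\beta)^{1/2}s^2,\qquad s=s_{i,z}=\sqrt{z^TM_iz}.
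\end{equation}
The inputs span $\R^d$, and every label equals $(x\cdot w^*)^2$ with $w^*=e_d/\epsilon$.

Let $T_i$ consist of the first $k$ rows of $W_i$. Let $w_i^T$ be its last row, and put $u_i=\epsilon w_i$. We divide $L$ by $\mu$, which only rescales $\eta$. Then
\begin{align}
L&=Q(\T)+Q(\bw)+\beta P(\T,\epsilon\bw),\label{split}\\
P(\T,\bu)&=\sum_{i,z}\Bigl[\,2\bigl(|T_i^Tz|^2-s^2+s^2|u_i|^2\bigr)^2+8s^2\,(z^TT_iu_i)^2\Bigr].\label{P}
\end{align}

\begin{lemma}\label{trap}
If $\beta$ and $1/\epsilon$ are large enough, $L$ has a trap.
\end{lemma}

\begin{IEEEproof}
In the variables $(\T,\bu)$ we have $L=Q(\T)+\beta P+\epsilon^{-2}Q(\bu)$. If the last two terms vanish, then all $u_i$ equal one vector $u$, and (\ref{P}) gives
\begin{equation}\label{hard}
T_iT_i^T=(1-|u|^2)M_i,\qquad T_iu=0 .
\end{equation}
(For the second equation, note that $s=0$ forces $T_i^Tz=0$.) If $0<|u|<1$, the rows of $\T$ lie in a hyperplane, and so $Q(\T)\ge(1-|u|^2)\En_{p-1}$.

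Fix $r\in(0,1)$ with $(1-r^2)\En_{p-1}>\En_p$. The compact sets $\{L\le\En_p,\ |u_1|=r\}$ shrink as $\beta$ and $1/\epsilon$ grow, and we have just shown that their intersection is empty. So they are eventually empty. A minimizer of (\ref{energy}) at width $p$, together with $\bu=0$, has $L=\En_p$. Therefore the minimizers of $L$ on $\{|u_1|\le r\}$ lie in the interior of that region. Their loss is positive, since otherwise (\ref{hard}) and $Q(\T)=0$ would make all $M_i$ equal. They form a trap.
\end{IEEEproof}

\subsection{Failure from the zero initialization}

From now on the $M_i$ are positive definite. Let $F(\T)=Q(\T)+\beta P(\T,0)$. This polynomial does not depend on $\epsilon$, and $\min F>0$. Let $J(\T)$ be the Hessian of $\beta P$ in $\bu$ at $\bu=0$, and let $\mathcal L$ be the positive semidefinite graph Laplacian, acting blockwise. We first show that $\bw=0$ is stable wherever $\T$ can come to rest.

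\begin{lemma}\label{stable}
For large $\beta$, at every critical point $\T$ of $F$ with positive semidefinite Hessian, $J(\T)$ is positive definite on the subspace $u_1=\dots=u_n$.
\end{lemma}

\begin{IEEEproof}
View $\T$ as an $nk\times p$ matrix. The term $\beta P(\T,0)$ is a positive definite quadratic form in the matrices $T_iT_i^T-M_i$. Let $\Lambda_i$ be its gradient with respect to $T_iT_i^T$, and put $S=\mathcal L+{\rm diag}(\Lambda_i)$. The first and second order conditions give
\begin{equation}\label{so}
S\T=0,\qquad \langle{\bf U},S{\bf U}\rangle\ge0\quad\text{whenever }T_iU_i^T=0\text{ for all }i .
\end{equation}
Each $T_i$ has a nontrivial kernel, as $p>k$. Taking ${\bf U}$ supported at one node shows $\Lambda_i\succeq-\Delta I$. Hence
\[
2\beta P(\T,0)=\sum_i\langle\Lambda_i,T_iT_i^T-M_i\rangle=-Q(\T)-\sum_i\langle\Lambda_i,M_i\rangle\le\Delta\sum_i\tr M_i .
\]
So $T_iT_i^T\to M_i$ as $\beta\to\infty$, uniformly over these critical points. Since $M_i\succ0$ and $\Lambda_iT_i=-(\mathcal L\T)_i$, the $\Lambda_i$ stay bounded.

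We claim that $\min_{|\xi|=1}|\T\xi|$ stays bounded away from zero. Otherwise a subsequence with $\beta\to\infty$ has limits $\T$, $S$ and a unit vector $\xi$ with $T_iT_i^T=M_i$, $S\T=0$ and $\T\xi=0$. Along the subsequence, the projection $\xi_i$ of $\xi$ onto $\ker T_i$ tends to $\xi$. Using $U_i=z_i\xi_i^T$ in (\ref{so}), with arbitrary $z_i\in\R^k$, shows that the limit $S$ is positive semidefinite. Every $\T'$ that is feasible for (\ref{energy}) then satisfies
\[
Q(\T')+\sum_i\langle\Lambda_i,M_i\rangle=\langle\T',S\T'\rangle\ge0 ,
\]
with equality at $\T$. Thus $Q(\T)=\En_p$. But $\T\xi=0$ gives $Q(\T)\ge\En_{p-1}$, a contradiction.

For $u_1=\dots=u_n=u$, the part of (\ref{P}) that is quadratic in $u$ is at least $8(\min s^2)|\T u|^2-o(1)|u|^2$ as $\beta\to\infty$. By the claim this is positive definite.
\end{IEEEproof}

{\it Constants:} Fix $\beta$ large enough for Lemmas~\ref{trap} and \ref{stable}. Below, positive constants $a,c,C,\gamma,\rho$ may depend on $G$, $p$, the $M_i$ and $\beta$. They do not depend on $\epsilon\le1$, $\eta$ or $\sigma$, and $c,C$ may change from line to line. The notation $O(\cdot)$ refers to $\sigma\to0$ with everything else fixed. Put $\ell=\ln(1/\sigma)$.

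Let $\mathcal K=\{F\le F(0)+1\}$. On the unit neighborhood of $\mathcal K\times\{0\}$, the first three derivatives of $L$ in $(\T,\bw)$ are bounded uniformly in $\epsilon$. We take $\eta$ small compared with these bounds. By Lemma~\ref{stable} and compactness there is an open set $\mathcal N$ with two properties:
\begin{itemize}
\item On $\mathcal N$, we have $J(\T)\succeq cI$ on the subspace $u_1=\dots=u_n$.
\item On $\mathcal K\setminus\mathcal N$, either $|\nabla F|\ge\gamma$ or $\nabla^2F$ has an eigenvalue at most $-\gamma$.
\end{itemize}

Start (\ref{dgd}) at zero, and let $t_*$ be the first time at which $|\bw^t|>\sqrt\sigma$. Since $P$ is even in $\bu$, for $t<t_*$ and $\T^t\in\mathcal K$ we have
\begin{equation}\label{step}
\T^{t+1}=\T^t-\eta\nabla F(\T^t)+O(\sigma),\qquad
F(\T^{t+1})\le F(\T^t)-\tfrac\eta2|\nabla F(\T^t)|^2+O(\sigma).
\end{equation}

\begin{lemma}\label{time}
For small $\sigma$ we have $\T^t\in\mathcal K$ for all $t\le t_*$. With probability $1-O(\sigma)$, at most $C\ell/\eta$ times $t<t_*$ have $\T^t\notin\mathcal N$.
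\end{lemma}

\begin{IEEEproof}
{\it Leaving a saddle:} Let $t_0<t_*$ be a stopping time with $\T^{t_0}\in\mathcal K\setminus\mathcal N$. We show that, with probability $1-O(\sigma)$, within $\tau=\lceil C\ell/\eta\rceil$ steps either $t_*$ occurs or $F$ falls by more than $2a/\ell$. If $|\nabla F|\ge\gamma$, one step suffices.

Otherwise let $H=\nabla^2L(\T^{t_0},0)$, so that $-H$ has an eigenvalue at least $\gamma$. Put $\kappa=\gamma/(ndp)$. Some interval $(\lambda,\lambda+\kappa)\subseteq(0,\gamma)$ contains no eigenvalue of $-H$. Write vectors as $D=D_++D_-$, according to the eigenvalues above and below this interval. Choose $\rho\le1$ so that $\|\nabla^2L-H\|\le\kappa/4$ on the ball of radius $\rho$ about $(\T^{t_0},0)$.

Consider two trajectories in this ball that receive the same noise. Let $D$ be their difference and $D'$ its value one step later. If $|D_+|\ge|D_-|$, then $|D|\le2|D_+|$, and so
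\[
|D_+'|\ \ge\ (1+\eta\lambda+\eta\kappa/2)\,|D_+|\ \ge\ |D_-'| .
\]
Fix all the noise after step $t_0$, and fix a top eigenvector of $-H$. Consider the values of $\Xi^{t_0}$ for which the trajectory stays in the ball for $\tau$ steps. On each line parallel to the eigenvector, they form a set of diameter at most $2\rho(1+\eta\kappa/2)^{1-\tau}\le\sigma^2$. By Fubini's theorem the trajectory stays with probability $O(\sigma)$.

If it leaves before $t_*$, then $\T$ has moved by at least $\rho/2$. By (\ref{step}), $\sum\eta|\nabla F|\ge\rho/3$ over these steps. By Cauchy--Schwarz, $F$ has fallen by at least $\rho^2/(18\eta\tau)-O(\sigma\tau)$. This exceeds $2a/\ell$ for a suitable constant $a$.

{\it Counting the steps:} Let $\psi(\T)$ be the distance from $F(\T)$ to the finite set of critical values of $F$. The \L ojasiewicz gradient inequality (see \cite{absil}) states that $|\nabla F|\ge c|F-F(\T^*)|^\theta$ near each critical point $\T^*$, with $\theta<1$. By compactness, $|\nabla F|\ge c\psi$ on $\mathcal K$.

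Divide the range of $F$ into {\it strips}, where $\psi<a/\ell$, and the {\it gaps} between them. By (\ref{step}), a step with $\psi\ge a/(2\ell)$ lowers $F$ by at least $c\eta\psi^2$. Any other step raises $F$ by at most $O(\sigma)$. So $F$ never moves to a higher strip or gap. It starts in the strip of the critical value $F(0)$, and therefore $\T$ stays in $\mathcal K$.

Within one gap, at most $2+C/(\eta x)$ steps have $\psi\in[x,2x)$. Summing over $x=2^ja/\ell$, $j\ge0$, shows that the gap takes at most $C\ell/\eta$ steps. Within one strip, apply the first part at the first time when $\T\notin\mathcal N$. With probability $1-O(\sigma)$, the strip is left or $t_*$ occurs within $\tau$ further steps. The number of strips and gaps is a constant, so the lemma follows.
\end{IEEEproof}

{\it Proof of Proposition~\ref{fail}:} For $t<t_*$, Eq.(\ref{split}) gives
\[
\bw^{t+1}=(I-\eta A_t)\bw^t+O(\sigma),\qquad A_t=2\mathcal L+\epsilon^2J(\T^t).
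\]
We always have $A_t\succeq-C\epsilon^2I$. The Laplacian is positive definite on the complement of the constant vectors, and on $\mathcal N$ the matrix $J$ is positive definite on the constant vectors. So for small $\epsilon$ we have $A_t\succeq c\epsilon^2I$ whenever $\T^t\in\mathcal N$. On the event of Lemma~\ref{time}, unrolling the recursion gives, for every finite $t\le t_*$,
\[
|\bw^t|\le O(\sigma)\Bigl(\frac{1+C\eta\epsilon^2}{1-c\eta\epsilon^2}\Bigr)^{C\ell/\eta}\sum_{j\ge0}(1-c\eta\epsilon^2)^j=O\bigl(\sigma^{1-C'\epsilon^2}\bigr),
\]
where $C'$ does not depend on $\epsilon$ or $\eta$. Fix $\epsilon$ small enough for the preceding steps, for Lemma~\ref{trap}, and for $C'\epsilon^2<1/4$. This fixes the data. For small $\sigma$ the last bound is below $\sqrt\sigma$, so $t_*=\infty$. With probability $1-O(\sigma)$ we thus have $L(\W^t)\ge\min F-O(\sigma)\ge\frac12\min F$ for all $t$. This completes the proof of Proposition~\ref{fail} and of Theorem~\ref{main}. \hfill$\blacksquare$

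{\it Remark:} The labels in (\ref{data}) depend on the last input coordinate only. The proof shows that the weights on this coordinate never exceed $\sqrt\sigma$, at any node.

\subsection{Particular graphs, and one sample per node}

{\it Proof of Corollary~\ref{graphs}:} The upper bounds follow from Theorem~\ref{main}(a) and the two bounds on $\omega$ given after (\ref{omega}). For the lower bounds we use $p^*\ge d$ and Proposition~\ref{fail}.

A $b\times b$ grid minor gives a wire system of size $b$ and load two, in which wire $a$ is the union of the branch sets in row $a$ and column $a$. Planar graphs have such minors with $b=\Omega(\tw)$, and any family of unbounded treewidth has them with $b$ unbounded \cite{rst}. A bounded-degree expander has a complete minor on $\Omega(\sqrt n)$ vertices (\cite{kr}; see \cite[Thm.~2.9]{hatzel}). Enlarging each branch set by its neighbors gives a wire system of load at most $\Delta+1$. \hfill$\blacksquare$

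{\it Proof of Corollary~\ref{one}:} Take $p$ paths such that any two share exactly one node and no node lies on three. On each path, separate consecutive shared nodes by three private nodes. At the node shared by paths $a<b$, put $\phi_{i,a}=e_1$ and $\phi_{i,b}=e_2$ in $\R^2$. A private node next to a shared node copies the vector that its own path has there. The middle private nodes get $e_1+e_2$. Then (\ref{phi}) holds, so the matrices $M_i=\sum_a\phi_{i,a}\phi_{i,a}^T$ are frustrated at width $p$, as in Lemma~\ref{frus}. Eq.(\ref{data}) gives six samples in $\R^3$ per node. Take $\beta=1$ and $\epsilon^{-2}=N$.

Replace each node by a short path of six nodes holding one sample each. Replace each old edge by a long path of $N$ edges, whose inner nodes hold the sample $x=0$, $y=0$. Attach the long paths at distinct nodes, so that the maximum degree is three. After minimizing over their inner nodes, $NL/\mu$ becomes
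\[
Q_{\rm long}(\T)+N\bigl[P+Q_{\rm short}(\T)+Q_{\rm long}(\bu)\bigr]+N^2Q_{\rm short}(\bu).
\]
Here $P$ is the sum of the sample losses divided by $\mu$, and $Q_{\rm long}$ has one term for each old edge. If all terms after the first vanish, each short path acts as a single node and (\ref{hard}) holds. The proof of Lemma~\ref{trap}, which did not use positive definiteness, now gives a trap for large $N$. \hfill$\blacksquare$

{\it Remark:} A trap has a compact neighborhood on whose boundary $L$ is strictly larger. Some trap therefore survives every small change of the inputs and of $w^*$, with the labels recomputed. In particular the zero inputs above are not essential.

\section{Conclusion and Discussion}

Interpolation makes consensus a global minimum of the elastic loss for any penalty and any connected graph. For nonlinear models, whether that minimum is reached depends jointly on the graph and on the width.

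\begin{itemize}
\item For quadratic networks on bounded-degree graphs, distributing the data multiplies the worst-case width by $\omega(G)$, up to polylogarithmic factors. The upper and lower bounds concern the same algorithm.

\item Graph design involves a conflict that the linearized theory does not show. Expanders mix fastest at a fixed degree, yet their critical width $d\sqrt n$ has the largest possible order. Keeping only a spanning tree makes width $d+2$ sufficient, by Theorem~\ref{noiseless}.

\item The landscape arguments for the upper bounds use only convexity of the $g_i$, a common positive semidefinite minimizer and, for Theorem~\ref{noiseless}, two derivatives. They also cover matrix sensing and two-layer linear networks.
\end{itemize}

The results have limits. We prove no convergence rate above the critical width. The data in the lower bound are chosen for the given graph and width, and are poorly conditioned, so typical data may need much less width. For general graphs the two bounds differ by a factor of order $\Delta^2\log^5n$, and the lower bound requires $d$ to exceed this factor. With one sample per node we prove that a trap exists, but not that it is reached from zero.

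The folding argument relies on the rotational symmetry of the hidden layer. ReLU networks lack this symmetry, and their critical width remains open, even on a tree.

\end{document}
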